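# The maximum 2D subarray polytope: a sharp threshold for the size of linear and semidefinite relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

The *2D subarray polytope* is the convex hull of the incidence vectors of the rectangles of an $m\times n$ grid, $2\le m\le n$. We consider relaxations of this polytope that may use auxiliary variables but are fixed before the objective function is known, and we ask how large they must be if their bound is always within a factor $\alpha$ of the optimum. The answer changes abruptly at $\alpha=2$. For every fixed $1\le\alpha<2$, the minimum number of linear inequalities is $\Theta(m^2n)$, as for an exact formulation, and semidefinite relaxations need size $\Omega(m^2n/\log^3 n)$. For $\alpha=2$, $O(mn\log m)$ linear inequalities suffice. We also construct a linear relaxation with $\alpha=6$ and optimal size $\Theta(mn)$. It yields, for every fixed $\varepsilon>0$, a $(6+\varepsilon)$-approximation algorithm for the maximum 2D subarray problem that uses $O(mn)$ arithmetic operations.

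Keywords: maximum subarray problem, extended formulations, integrality gap, semidefinite programming

## 1. Introduction

The maximum 2D subarray problem asks for a block of consecutive rows and columns of largest total weight in a real matrix. It is the pricing problem of linear programs having one variable per rectangle. Such programs arise in rectilinear picture compression [1] and in the decomposition of intensity matrices in radiation therapy [2].

Koch and Marenco [1] began the polyhedral study of this problem, with the aim of obtaining strong linear programming bounds. They found several families of facets, and tested them by adding to a natural formulation a pool of inequalities generated independently of the weights. The bounds improve considerably, but less satisfactorily as the grid grows. On their $16\times16$ instances, more than 3.6 million added inequalities leave the bound between 62% and 194% above the optimum. This raises a question that no particular family of facets can settle: how good a bound can a relaxation of a given size provide?

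We answer this question for relaxations that depend only on the dimensions $m\le n$. The *gap* of a relaxation is the worst ratio between its bound and the optimum. Without auxiliary variables, a constant gap requires exponentially many inequalities. With them, the minimum size for a fixed gap $\alpha$ is as follows.

| Gap | Minimum size of a linear relaxation |
|---|---|
| $1\le\alpha<2$ | $\Theta(m^2n)$ |
| $2\le\alpha<6$ | between $mn$ and $O(mn\log m)$ |
| $\alpha\ge6$ | $\Theta(mn)$ |

Semidefinite programming does not move the threshold: a fixed gap below 2 still requires size $\Omega(m^2n/\log^3n)$. These lower bounds use no complexity assumption. They do not apply to cutting plane methods, which select inequalities after seeing the objective function.

The classical algorithm for the problem applies Kadane's scan [3] to every pair of rows and takes time $O(m^2n)$. The exact problem is equivalent to min-plus matrix multiplication under subcubic reductions [4, 5], but this gives no bound on the size of relaxations. Dahl [6] described the one-dimensional polytope. The exact formulation of size $O(m^2n)$ is a standard translation of dynamic programming into linear programming [7], and the relaxation with gap 2 uses the standard splitting of intervals for range queries [8, 9]. That technique cannot reach linear size and constant gap, because with $O(m)$ stored intervals the number of pieces grows like the inverse Ackermann function [8, 9]. Our relaxation with gap 6 avoids this obstacle by using both dimensions. We know of no earlier constant-factor approximation algorithm running in linear time.

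Our lower bounds start from the factorization theorems in [10, 11, 12]. We follow the strategies of Chan, Lee, Raghavendra and Steurer [13] for linear programs and of Lee, Raghavendra and Steurer [14] for semidefinite programs, in which a factorization is tested against a signed density that is locally positive. Those works aim at superpolynomial bounds and do not determine the exponent, so we give sharper, self-contained arguments. We must also find objective functions for which the signed density attains almost twice the optimum.

The paper is structured as follows. Section 2 fixes notation for the problem, and Section 3 defines the relaxations and collects their basic properties. Section 4 proves the two lower bounds and constructs the relaxation of linear size. Section 5 turns this relaxation into an algorithm, and Section 6 lists open questions.

## 2. The maximum 2D subarray problem

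Let $A\in\mathbb R^{m\times n}$, with $2\le m\le n$ unless stated otherwise. The pixels are bounded by *horizontal lines* $0,\dots,m$ and *vertical lines* $0,\dots,n$, which meet at *grid points*. For $i\le i'$ and $j\le j'$, the *rectangle* $R(i,i',j,j')$ is the possibly empty set of pixels $\{i+1,\dots,i'\}\times\{j+1,\dots,j'\}$. Its *weight* $A(R)$ is the sum of its entries, and $\operatorname{opt}(A)\ge0$ is the largest weight of a rectangle.

The prefix sums $F(i,j)=A(R(0,i,0,j))$ satisfy
$$A(R(i,i',j,j'))=F(i,j)-F(i',j)-F(i,j')+F(i',j'). \tag{1}$$
Conversely, given any function $F$ on the grid points, applying (1) to single pixels defines a matrix $A$ for which (1) holds for all rectangles.

For fixed $i\le i'$, the weight (1) equals $d_j-d_{j'}$, where $d_j=F(i,j)-F(i',j)$. Keeping a running maximum, we find the best rectangle on this pair of lines with $O(n)$ operations. We call this a *scan* of the pair.

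An *interval of level $k$* is a maximal set of parallel lines $i$ sharing the value of $\lfloor i/2^k\rfloor$. For an interval $I$ of horizontal lines, let
$$r^+(I)=\max I,\qquad r^-(I)=\max\{\min I-1,0\}.$$
The *level of a pair* $i<i'$ is the largest $k$ such that $i$ and $i'$ lie in different intervals $I,I'$ of level $k$. Then $2^k\le i'$, and $I'$ immediately follows $I$. Hence $r^+(I)=r^-(I')$, and we have the disjoint union
$$R(i,i',j,j')=R(i,r^+(I),j,j')\cup R(r^-(I'),i',j,j'). \tag{2}$$

The pairs $(i,r^+(I))$ and $(r^-(I),i)$, with $i\in I$ and $I$ of level at most $\log_2m$, are called *anchored*. There are $O(m\log m)$ of them. By (2), scanning all of them gives a rectangle of weight at least $\operatorname{opt}(A)/2$.

## 3. The 2D subarray polytope and its relaxations

As in [1], $P_{m,n}\subseteq\mathbb R^{m\times n}$ is the convex hull of the incidence vectors of all rectangles, including the empty one. It is full-dimensional.

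**Definition 1.** *A* linear relaxation of size $s$ *is a set $Q\supseteq P_{m,n}$ that is the projection of a polyhedron given by $s$ linear inequalities and any number of equations. A* semidefinite relaxation of size $s$ *is a set $Q\supseteq P_{m,n}$ that is an affine image of an affine section of the cone of positive semidefinite $s\times s$ matrices. A relaxation has* gap at most $\alpha$ *if $A\cdot x\le\alpha\operatorname{opt}(A)$ for all $A$ and all $x\in Q$, that is, if $Q\subseteq\alpha P_{m,n}$.*

We first show that auxiliary variables are indispensable.

**Proposition 1.** *A linear relaxation given by $s$ inequalities in the original variables has gap at least $\frac1{15}\sqrt{mn/\ln(2s)}$.*

*Proof.* Let $\mathbf 1$ be the all-ones matrix and $e_p$ the incidence vector of the pixel $p$. The complement of a pixel splits into at most four rectangles, so $(\mathbf 1\pm e_p)/4\in P_{m,n}$. Hence every valid inequality $\pi\cdot x\le\pi_0$ has $|\pi_p|\le4\sigma$, where $\sigma$ is its slack at $\mathbf 1/4$.

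Consider the $d\ge mn/4$ pixels with two odd coordinates. Let $x=\mathbf 1/4+\delta\sum_p\pm e_p$, where the sum ranges over these pixels, the signs are independent and uniform, and $\delta=(32d\ln(2s))^{-1/2}$. By Hoeffding's inequality, $x$ violates each of the $s$ inequalities with probability at most $1/(2s)$. So some such $x$ lies in the relaxation.

Let $V(x)$ be the sum of $|x_{i,j}-x_{i+1,j}-x_{i,j+1}+x_{i+1,j+1}|$ over all grid points, with $x=0$ outside the grid. This is a norm, and $V\le4$ on $P_{m,n}$. The chosen pixels share no corner, so $V(x)\ge4\delta d-1$. If the gap is at most $\alpha$, then $4\delta d\le4\alpha+1\le5\alpha$, which gives the result. $\square$

We shall describe relaxations through their dual programs.

**Lemma 1.** *Consider a system $UA+Vy\le tc$ of $s$ linear inequalities in the entries of $A$, a vector $y$ and a scalar $t$. Suppose that, for every $A$, the least $t\ge0$ for which the system has a solution $y$ lies between $\operatorname{opt}(A)$ and $\alpha\operatorname{opt}(A)$. Then*
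$$Q=\{U^\top\lambda:\ \lambda\ge0,\ V^\top\lambda=0,\ c^\top\lambda\le1\}$$
*is a linear relaxation of size $s+1$ and gap at most $\alpha$.*

*Proof.* By linear programming duality, this least $t$ equals $\max_{x\in Q}A\cdot x$. Comparing support functions gives $P_{m,n}\subseteq Q\subseteq\alpha P_{m,n}$. $\square$

Using diagonal matrices, $Q$ is also a semidefinite relaxation of the same size. When applying the lemma, we express the condition "$u_p+v_{p'}\le t$ for all $p<p'$" by the running-maximum system
$$u_p\le y_p,\qquad y_p\le y_{p+1},\qquad y_p+v_{p+1}\le t, \tag{3}$$
whose size is linear in the number of indices.

**Proposition 2.** *There are linear relaxations of size $O(m^2n)$ and gap 1, and of size $O(mn\log m)$ and gap at most 2.*

*Proof.* For a pair of horizontal lines, (3) expresses with $O(n)$ inequalities that every rectangle on this pair has weight at most $t$. Imposing this on all pairs gives gap 1. Imposing it on the anchored pairs, with $t/2$ in place of $t$, gives gap at most 2 by (2). $\square$

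The lower bounds use the following form of the factorization theorems [10, 11, 12].

**Lemma 2.** *Let $Q$ be a relaxation of size $s$. There are positive semidefinite matrices $S(R)$ of order $s+1$, one per rectangle, such that every inequality $A\cdot x\le\alpha$ valid for $Q$ admits a positive semidefinite matrix $L$ with*
$$\alpha-A(R)=\operatorname{tr}(L\,S(R))\quad\text{for all }R.$$
*If $Q$ is linear, all these matrices can be taken diagonal.*

*Proof.* Fix a preimage of the incidence vector of each rectangle. In the linear case, Farkas' lemma writes $\alpha-A\cdot x$ as a nonnegative combination of the $s$ slacks and the constant 1. In the semidefinite case, restrict to the smallest face of the cone containing the section. This face is a semidefinite cone of order at most $s$, and the section meets its relative interior. Conic duality then writes $\alpha-A\cdot x$ as $\operatorname{tr}(L'S')+\lambda_0$, where $S'$ is the preimage of $x$, $L'\succeq0$ and $\lambda_0\ge0$. One extra diagonal entry accounts for the constant. $\square$

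If the gap is finite, the functions $R\mapsto\alpha-A(R)$ with $\operatorname{opt}(A)\le1$ span a space of dimension $mn+1$. Hence every linear relaxation with finite gap has size at least $mn$.

## 4. Size and gap of relaxations of the 2D subarray polytope

Our main result is the following.

**Theorem 1.** *Fix $\alpha\ge1$, and let $2\le m\le n$. Among relaxations of $P_{m,n}$ with gap at most $\alpha$:*

*(a) if $\alpha<2$, the smallest linear one has size $\Theta(m^2n)$, and every semidefinite one has size $\Omega(m^2n/\log^3n)$;*

*(b) if $\alpha\ge2$, there is a linear one of size $O(mn\log m)$;*

*(c) if $\alpha\ge6$, the smallest linear one has size $\Theta(mn)$.*

It follows from Section 3 and Theorems 2, 3 and 4 below.

Both lower bounds use the same rectangles. A horizontal line $i$ is *upper* if $i\le m/2$ and *lower* otherwise. *Left* and *right* vertical lines are defined likewise. A rectangle is *central* if it is bounded by one line of each kind. If a set $T$ has at most $d$ horizontal and at most $d$ vertical lines, then a uniformly random central rectangle $R$ satisfies
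$$\Pr[\text{at least three lines of }R\text{ lie in }T]\le\frac{32d^3}{m^2n}. \tag{4}$$
Indeed, each of the four triples of lines of $R$ lies in $T$ with probability at most $8d^3/(m^2n)$.

A *labeling* $z$ assigns a label $\xi_i$ to each horizontal line and a label $\eta_j$ to each vertical line, all from a fixed finite set. Expectations refer to uniform distributions unless stated otherwise.

### 4.1. Linear relaxations with gap below 2

Let $K\ge2$, and take labels in $\{0,\dots,K-1\}$. Set $F_z(i,j)=1$ if $\xi_i\le\eta_j$, and $F_z(i,j)=0$ otherwise. Let $A_z$ be the matrix defined from $F_z$ by (1).

For two horizontal lines, the difference $F_z(i,\cdot)-F_z(i',\cdot)$ takes all its values in $\{0,1\}$ or all in $\{0,-1\}$. Therefore every rectangle has weight in $\{-1,0,1\}$. In particular, $A_z\cdot x\le1$ is a valid inequality with coefficients in $\{-1,0,1\}$, which is the class studied in [1, Section 4.1].

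Call a grid point *positive* if it is upper left or lower right, and *negative* otherwise. These are the signs in (1) of the corners of a central rectangle. For a grid point $c=(i,j)$, let $p_c(z)$ be $K$ times the indicator of the event
$$\xi_i=\eta_j\ \text{ if $c$ is positive},\qquad \xi_i\equiv\eta_j+1\pmod K\ \text{ if $c$ is negative}.$$
For a central rectangle $R$, define
$$D_R=1+\Big(1-\frac1K\Big)\sum_{c\text{ corner of }R}(p_c-1).$$
Note that $\mathbb ED_R=1$ and $D_R\ge-3$. On a single rectangle, $A_z(R)\le1$ is the Bell inequality of Zohren and Gill [15], and the four densities $p_c$ form a no-signalling box of the kind studied in [16].

**Lemma 3.** *Every central rectangle satisfies $\mathbb E[D_R\,A_z(R)]=2(1-1/K)^2$.*

*Proof.* Averaging $p_c-1$ over either of its two labels gives zero. Hence $\mathbb E[(p_c-1)F_z(c')]=0$ for corners $c'\ne c$. The mean of $F_z(c)$ is the same at all corners, so it cancels in (1). Finally, $\mathbb E[p_cF_z(c)]$ equals 1 at the two positive corners and $1/K$ at the two negative ones. $\square$

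The next lemma shows that a bounded nonnegative function detects the negative values of $D_R$ for only a few rectangles.

**Lemma 4.** *Let $\lambda$ be a nonnegative function of the labeling with mean 1 and maximum $\Lambda$. The fraction of central rectangles with $\mathbb E[D_R\lambda]<0$ is at most $32(18K^3\ln\Lambda)^3/(m^2n)$.*

*Proof.* Let $\delta=1/(3K)$, and call a grid point $c$ *deficient* if $\mathbb E[p_c\lambda]<1-\delta$. If at most one corner of $R$ is deficient, then
$$\mathbb E[D_R\lambda]\ge1-(1-1/K)(1+3\delta)>0.$$

Regard the deficient points as the edges of a bipartite graph on the lines, and take a spanning forest, with $d$ edges. Let $Y$ count its edges $c$ with $p_c>0$. The edges of a forest can be ordered so that each has an endpoint not used before. Thus, under the uniform distribution, $Y$ is binomial with parameters $d$ and $1/K$. On the other hand, $\mathbb E[\lambda Y]\le d(1-\delta)/K$. Jensen's inequality gives
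$$e^{-\delta(1-\delta)d/K}\le\mathbb E[\lambda e^{-\delta Y}]\le\Lambda\Big(1-\frac{1-e^{-\delta}}K\Big)^d\le\Lambda e^{-(\delta-\delta^2/2)d/K}.$$
Hence $d\le2K\delta^{-2}\ln\Lambda=18K^3\ln\Lambda$.

At most $d$ horizontal and $d$ vertical lines contain a deficient point. Two corners of a rectangle involve at least three of its lines, so (4) completes the proof. $\square$

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\varepsilon\le1$, and let $Q$ be a linear relaxation of size less than $c_0\varepsilon^{10}m^2n$. Then there are an inequality $\pi\cdot x\le1$, valid for $P_{m,n}$ and with coefficients in $\{-1,0,1\}$, and a point $x\in Q$ with $\pi\cdot x>2-\varepsilon$.*

*Proof.* Let $K=\lceil8/\varepsilon\rceil$. Suppose that $Q$ has size $s$ and that $A_z\cdot x\le2-\varepsilon$ holds on $Q$ for every $z$. Then $Q$ is not the whole space, so $s\ge1$. By Lemma 2,
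$$2-\varepsilon-A_z(R)=\sum_h\lambda_h(z)\sigma_h(R), \tag{5}$$
with at most $s+1$ terms and nonnegative factors. Discard the terms with $\lambda_h\equiv0$, and rescale the others so that $\mathbb E\lambda_h=1$. Let $\Lambda_h\ge1$ be the maximum of $\lambda_h$. The left side of (5) is at most 3, so $\sigma_h(R)\le3/\Lambda_h$.

Multiply (5) by $D_R(z)$, and average over $z$ and over the central rectangles. By Lemma 3, the left side becomes at most $-\varepsilon+4/K\le-\varepsilon/2$. On the right side we use $\mathbb E[D_R\lambda_h]\ge-3$ and Lemma 4. This gives
$$\frac\varepsilon2\le\sum_h\frac9{\Lambda_h}\cdot\frac{32(18K^3\ln\Lambda_h)^3}{m^2n}=O\Big(\frac{sK^9}{m^2n}\Big),$$
because $(\ln\Lambda)^3/\Lambda$ is bounded for $\Lambda\ge1$. Since $K\le9/\varepsilon$, the result follows. $\square$

### 4.2. Semidefinite relaxations with gap below 2

A function of four labels is *2-local* if it is a sum of functions of two labels each. We now need a signed density that is nonnegative on the squares of all 2-local functions. To obtain it we replace the cyclic shift of Section 4.1 by a shift of matrices that is hidden by noise of rank one. Expanding structures that are consistent only locally were used against sums of squares, in a different setting, in [17].

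Fix an integer $K\ge1$, and let $N=2\cdot3^{K+1}+1$. For a prime $q>N$, take labels in the additive group $\Gamma=\mathbb F_q^{N\times N}$. Until Theorem 3, implicit constants depend only on $K$.

For an integer $k$ with $0<|k|\le3^{K+1}$, let
$$\Gamma_k=\{k\,\mathrm{Id}+Y:\ \operatorname{rank}Y\le|k|\}.$$
These sets are disjoint, since $(k-k')\mathrm{Id}$ has rank $N>|k|+|k'|$ when $k\ne k'$. Put $\chi(k)=\max\{0,1-(\log_3k)/K\}$. Let $f$ equal $\frac12\operatorname{sgn}(k)\chi(|k|)$ on $\Gamma_k$ and 0 elsewhere. Then $f$ is odd and equals $1/2$ on $\Gamma_1$. For $y\in\Gamma^4$, define
$$w(y)=f(y_2-y_1)+f(y_3-y_2)+f(y_4-y_3)+f(y_1-y_4).$$

**Lemma 5.** *We have $|w|\le1+1/(2K)$.*

*Proof.* As $f$ is odd, it suffices to bound $w$ from above. If at most two terms are positive, then $w\le1$. Otherwise, three arguments lie in sets $\Gamma_{k_1},\Gamma_{k_2},\Gamma_{k_3}$ with $1\le k_1\le k_2\le k_3<3^K$. The four arguments add up to zero, so the remaining one lies in $\Gamma_{-k}$, where $k=k_1+k_2+k_3\le3k_3$. Since $\chi(k)\ge\chi(k_3)-1/K$, we get $2w\le\chi(k_1)+\chi(k_2)+1/K$. $\square$

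A *type* is either the symbol $\infty$ or a pair of integers $(a,k)$ with $1\le k\le2N^2$ and $|a|\le k$. We call $k$ its *length*. A random element of $\Gamma$ has type $\infty$ if it is uniform. It has type $(a,k)$ if it is distributed as $a\,\mathrm{Id}+UV^\top$, with $U,V$ independent and uniform in $\mathbb F_q^{N\times k}$. Negation changes $(a,k)$ into $(-a,k)$, and adding independent elements adds their finite types.

The Fourier coefficient of type $(a,k)$ at a matrix $W\ne0$ has modulus $q^{-k\operatorname{rank}W}\le q^{-k}$. In particular, if $k>N^2$, its density with respect to the uniform distribution lies between $1-1/q$ and $1+1/q$.

**Lemma 6.** *Let $X,Y$ be independent, each having some type. Then, for every $\phi:\Gamma\to\mathbb R$,*
$$\operatorname{Var}\mathbb E[\phi(X+Y)\mid X]\le q^{-1}\operatorname{Var}\phi(X+Y).$$
*Hence a function of $X$ and a function of $X+Y$ have correlation at most $q^{-1/2}$ in absolute value.*

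*Proof.* If $Y$ is uniform, the left side is zero. If $X$ is uniform, the claim follows from the bound on the Fourier coefficients of $Y$.

Otherwise, write $X+Y=a\,\mathrm{Id}+UV^\top$, where $X$ does not depend on the last columns of $U$ and $V$. The function $\psi(U,V)=\phi(a\,\mathrm{Id}+UV^\top)$ is invariant under $(U,V)\mapsto(UT,VT^{-\top})$ for invertible $T$. Its Fourier coefficients, indexed by pairs of matrices $(W,W')$, are therefore constant on each orbit $\{(WT^{-\top},W'T)\}$.

Averaging over the last columns of $U$ and $V$ keeps only the indices whose last columns both vanish. The last column of a random invertible matrix is a uniform nonzero vector, so it lies in the kernel of a given nonzero matrix with probability at most $1/q$. Thus at most a fraction $1/q$ of each nonzero orbit is kept. Parseval's identity gives the bound, and further averaging can only reduce the variance. $\square$

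A *pattern* $\tau$ assigns a type $\tau_e$ to each of the six pairs $e\subset\{1,2,3,4\}$. Its *support* is the set of pairs of finite type. For $e=\{u,v\}$ with $u<v$, the type $\tau_e$ defines a distribution of $(y_u,y_v)$ in which $y_u$ is uniform and $y_v-y_u$ is independent of $y_u$ and has type $\tau_e$. These six distributions need not come from a joint distribution.

Let $g=(g_e)$ be a family of real functions $g_e(y_u,y_v)$. Write $\|g\|^2$ for the sum of $\mathbb Eg_e^2$ over all pairs and all types. Given a pattern, and taking expectations of $g_e$ under $\tau_e$, put
$$\mu_e=\mathbb Eg_e,\qquad h_{e,v}=\mathbb E[g_e\mid y_v]-\mu_e\quad(v\in e).$$
With sums over ordered pairs $e\ne e'$, define
$$\Phi_\tau(g)=\sum_e\mathbb Eg_e^2+\sum_{e\ne e'}\mu_e\mu_{e'}+\sum_v\ \sum_{\substack{e\ne e'\\ v\in e\cap e'}}\mathbb E[h_{e,v}h_{e',v}]. \tag{6}$$

**Lemma 7.** *For every pattern $\tau$ there is a function $D_\tau:\Gamma^4\to\mathbb R$ such that, for all $g$,*
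$$\mathbb E\Big[D_\tau\Big(\sum_eg_e\Big)^2\Big]=\Phi_\tau(g)+O(q^{-1/2})\|g\|^2. \tag{7}$$

*Proof.* Call $\tau$ *realizable* if (7) holds for some $D_\tau$.

**Step 1: some patterns of actual distributions.** Take a graph on $\{1,2,3,4\}$ with at most two edges. Choose the differences along its edges independently, with given finite types, of length at most $N^2$ if there are two adjacent edges. Translate each component by an independent uniform element. This distribution has a pattern whose support is empty, one pair, two disjoint pairs, or a triangle. We show that its density satisfies (7). The terms $\mathbb Eg_e^2$ agree, so only the products $g_eg_{e'}$ need attention.

Let $e=\{v,u\}$ and $e'=\{v,u'\}$. The label $y_v$ is independent of all the differences. Among the three differences of $y_v,y_u,y_{u'}$, some two are independent. Thus $y_u-y_v$ and $y_{u'}-y_v$ are either independent or, in some order, of the form $X$ and $X+Y$ in Lemma 6. Conditioning on $y_v$ and using the Cauchy–Schwarz inequality, we obtain
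$$\big|\mathbb E[g_eg_{e'}]-\mu_e\mu_{e'}-\mathbb E[h_{e,v}h_{e',v}]\big|\le q^{-1/2}\big(\mathbb Eg_e^2\,\mathbb Eg_{e'}^2\big)^{1/2}. \tag{8}$$

Now let $e,e'$ be disjoint, say $e=\{1,2\}$ and $e'=\{3,4\}$. We claim that the covariance of $g_e$ and $g_{e'}$ is $O(q^{-1/2})\|g\|^2$.

- Suppose the graph has an isolated vertex, say 4. The covariance equals $\mathbb E[g_eh_{e',3}]$. Apply (8), regarding $h_{e',3}$ as a function of $(y_1,y_3)$. This function has mean zero, and by Lemma 6 its conditional expectation given $y_1$ has $L^2$-norm at most $q^{-1/2}\|g\|$. The claim follows.
- Otherwise the graph is a perfect matching. If its edges are $e$ and $e'$, the two functions are independent. If not, the labels on $e$ are uniform on $\Gamma^2$, and those on $e'$ arise by adding an independent element whose nontrivial Fourier coefficients have modulus at most $1/q$. The claim follows again.

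**Step 2: inclusion–exclusion.** Each term of (6) depends on the types of at most two pairs. Let $\tau$ have a support of size $p\ge2$, and let $\tau|E$ keep the types in $E$ and replace the others by $\infty$. Then
$$\Phi_\tau=\sum_{|E|=2}\Phi_{\tau|E}-(p-2)\sum_{|E|=1}\Phi_{\tau|E}+\binom{p-1}2\Phi_{\tau|\emptyset}, \tag{9}$$
where $E$ ranges over subsets of the support. Relation (7) is preserved by linear combinations. By Step 1, it remains to treat supports consisting of two adjacent pairs.

**Step 3: two adjacent pairs.** Let their lengths be $k$ and $k'$. We use downward induction on $k+k'$.

If one length exceeds $N^2$, replacing that type by $\infty$ changes $\Phi_\tau(g)$ by $O(1/q)\|g\|^2$. The resulting pattern is realizable by Step 1.

Otherwise, Step 1 gives a realizable triangle pattern that extends $\tau$ and whose third type has length $k+k'$. Apply (9) to this triangle. Besides $\Phi_\tau$, which has coefficient 1, the right side involves patterns with at most one finite type, and two patterns on adjacent pairs with total lengths $2k+k'$ and $k+2k'$. All of these are realizable, and hence so is $\tau$. The number of steps depends only on $K$. $\square$

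**Corollary 1.** *For all sufficiently large primes $q$ there is $D:\Gamma^4\to\mathbb R$ such that $\mathbb ED=1$, $\mathbb E[Dw]=2+O(q^{-1/2})$, and $\mathbb E[D\phi^2]\ge0$ for every 2-local function $\phi$.*

*Proof.* Let $\tau$ give type $(1,1)$ to each of $y_2-y_1$, $y_3-y_2$, $y_4-y_3$ and $y_1-y_4$, and type $\infty$ to the other two pairs. Rearranging (6) gives
$$\Phi_\tau(g)=\Big(\sum_e\mu_e\Big)^2+\sum_v\mathbb E\Big(\sum_{e\ni v}h_{e,v}\Big)^2+\sum_e\big(\operatorname{Var}g_e-\Sigma_e\big), \tag{10}$$
where $\Sigma_e=\mathbb Eh_{e,u}^2+\mathbb Eh_{e,v}^2$ for $e=\{u,v\}$. We have $\Sigma_e=\operatorname{Cov}(g_e,h_{e,u}+h_{e,v})$, and Lemma 6 gives $\mathbb E(h_{e,u}+h_{e,v})^2\le(1+q^{-1/2})\Sigma_e$. By the Cauchy–Schwarz inequality, $\Sigma_e\le(1+q^{-1/2})\operatorname{Var}g_e$. Therefore, for $\phi=\sum_eg_e$,
$$\mathbb E[D_\tau\phi^2]\ge-O(q^{-1/2})\|g\|^2.$$

To absorb this error, write a 2-local function $\phi$ as $\sum_eg_e$ with the $g_e$ orthogonal under the uniform distribution. This is done by grouping its Fourier terms according to their supports. Let $\nu$ be the sum of the densities of all distributions of Step 1 with at most one edge. If the only edge is $e$, every other pair of labels is uniform. The $L^2$-norm of $g_e$ under this distribution is then at most that of $\phi$ plus $5(\mathbb E\phi^2)^{1/2}$. Hence $\|g\|^2=O(\mathbb E[\nu\phi^2])$. For a suitable constant $C$, the function $D'=D_\tau+Cq^{-1/2}\nu$ thus satisfies $\mathbb E[D'\phi^2]\ge0$ for all 2-local $\phi$.

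Applying (7) to the constant 1 gives $\mathbb ED'=1+O(q^{-1/2})$. Each of the four terms of $w$ has mean $1/2$ under its type. So, by (10), the values of $\Phi_\tau$ on the natural representations of $1+w$ and $1-w$ differ by $3^2-1^2=8$. This gives $\mathbb E[D'w]=2+O(q^{-1/2})$. Take $D=D'/\mathbb ED'$. $\square$

We now transfer this obstruction to all semidefinite relaxations. As in [14], we replace one factor by the square of a matrix of low degree. The scaling by a determinant, which is the argument of Kiefer and Wolfowitz [18], keeps the exponent exact.

**Theorem 3.** *For every $1\le\alpha<2$ there is $c_\alpha>0$ such that every semidefinite relaxation with gap at most $\alpha$ has size at least $c_\alpha m^2n/\log^3n$.*

*Proof.* Choose $K$ with $2/(1+1/(2K))>\alpha$, and divide $f$ and $w$ by $1+1/(2K)$. Then $|w|\le1$. Fix $q$ so large that $\mathbb E[Dw]=\alpha+24\gamma$ with $\gamma>0$, and let $\kappa=\max|D|$. From now on, constants depend only on $\alpha$.

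For a labeling $z$ with labels in $\Gamma$, let $A_z$ be defined by $F_z(i,j)=f(\eta_j-\xi_i)$. The rectangle $R=R(i,i',j,j')$ has weight $w(z_R)$, where $z_R=(\xi_i,\eta_j,\xi_{i'},\eta_{j'})$. Hence $\operatorname{opt}(A_z)\le1$. For a relaxation of size $s$, Lemma 2 gives
$$\operatorname{tr}(L(z)S(R))=\alpha-w(z_R)\le3.$$
In what follows $R$ ranges over the central rectangles.

**Scaling.** After restricting to the range of $\sum_RS(R)$, we may assume that this sum is positive definite. Let $\bar S$ maximize the determinant over the convex hull of the $S(R)$. Differentiating in the direction of $S(R)$ gives $\operatorname{tr}(\bar S^{-1}S(R))\le s+1$, so $S(R)\preceq(s+1)\bar S$. Apply a congruence to the $S(R)$, and the inverse one to the $L(z)$, so that $\bar S+\mathbb E_RS(R)=\mathrm{Id}$. Then
$$S(R)\preceq(s+1)\mathrm{Id},\qquad\mathbb E_RS(R)\preceq\mathrm{Id},\qquad\operatorname{tr}L(z)\le6. \tag{11}$$

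**A matrix of low degree.** Let $H(z)=\mathbb E_R[D(z_R)S(R)]$. Its eigenvalues lie in $[-\kappa,\kappa]$, and $\mathbb E\operatorname{tr}(LH)=-24\gamma$. Let $\rho$ be the probability that $H$ has an eigenvalue at most $-2\gamma$. By (11), $-24\gamma\ge-12\gamma-6\kappa\rho$, so $\rho\ge2\gamma/\kappa$.

Put $Z=(\mathrm{Id}-H/\kappa)^\ell$. Summing over the eigenvalues of $H$ gives
$$\mathbb E\operatorname{tr}\big(Z^2(H+\gamma\,\mathrm{Id})\big)\le-\rho\gamma\Big(1+\frac{2\gamma}\kappa\Big)^{2\ell}+(s+1)(\kappa+\gamma)\Big(1+\frac\gamma\kappa\Big)^{2\ell}.$$
This is negative for some $\ell=O(\log(s+1))$. After multiplying $Z$ by a scalar, we have
$$\mathbb E\|Z\|_F^2=1,\qquad\mathbb E\operatorname{tr}(ZHZ)\le-\gamma, \tag{12}$$
where $\|\cdot\|_F$ is the Frobenius norm.

**Restriction to a rectangle.** Each term of $H$ depends on four labels. Grouping Fourier terms by support therefore gives an orthogonal decomposition $Z=\sum_TZ_T$, where $T$ ranges over sets of at most $4\ell$ lines and $Z_T$ depends only on the labels in $T$. Let $Z_R$ be the sum of the $Z_T$ for which $T$ contains at least three lines of $R$. Set $X=S(R)^{1/2}Z$ and $Y=S(R)^{1/2}Z_R$. Averaging over both $z$ and $R$, we obtain from (4) and (11)
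$$\mathbb E\|X\|_F^2\le1,\qquad\mathbb E\|Y\|_F^2\le\beta^2:=\frac{32(s+1)(4\ell)^3}{m^2n}.$$

Once $R$ and the labels of the other lines are fixed, each entry of $X-Y$ is a 2-local function of $z_R$. Hence $\mathbb E[D(z_R)\|X-Y\|_F^2]\ge0$. By (12), $\mathbb E[D(z_R)\|X\|_F^2]\le-\gamma$. Subtracting and using the Cauchy–Schwarz inequality gives $\gamma\le\kappa(2\beta+\beta^2)$.

Thus $\beta$ is bounded below by a positive constant, that is, $(s+1)\log^3(s+1)=\Omega(m^2n)$. Since $m\le n$, the result follows. $\square$

### 4.3. A linear relaxation of optimal size

In this subsection $m,n\ge1$ are arbitrary, so that the construction can also be applied to the transposed matrix. Let $k_0=\lfloor\log_2\min\{m,n\}\rfloor$. A *cell of level* $k\le k_0$ is a product $B=I\times J$ of an interval of horizontal lines and an interval of vertical lines, both of level $k$. Cells of different levels are regarded as distinct. If $k<k_0$, the *parent* $B^+$ is the cell of level $k+1$ containing $B$.

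Each level contains all the grid points, but only $O(mn/2^k)$ pairs formed by a cell and one of its lines. We can therefore afford constraints for all such pairs, whereas constraints for individual grid points must be shared by all levels. The following system achieves this.

Let $G$ be a function on the grid points. Let $r$ assign a horizontal line to each horizontal interval, in such a way that $i\le r(I)\le r(I')$ whenever $i\in I\subseteq I'$. The *corner system* has variables $\theta_B$, $a_B(i)$ and $b_B(j)$ for each cell $B=I\times J$, $i\in I$ and $j\in J$. Its $O(mn)$ constraints are
$$b_B(j)\le G(r(I),j)+\theta_B, \tag{13}$$
$$a_B(i)\le a_{B^+}(i),\quad b_B(j)\le b_{B^+}(j)\qquad\text{if $B$ has a parent}, \tag{14}$$
$$G(i,j)\le a_B(i)+b_B(j)\qquad\text{if $B$ has level 0}. \tag{15}$$
We write
$$u_B(i)=a_B(i)+\theta_B,\qquad u_B^*(i)=\max_{j\in J}\big(G(i,j)-G(r(I),j)\big).$$

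Let $\mathcal L(i)$ consist of $i$ and the lines $r(I)$ for the intervals $I\ni i$ of level at most $k_0$. For $\omega\ge0$, call $i$ *$\omega$-good* if, for all $p\le p'$ in $\mathcal L(i)$ and all $j\le j'$,
$$G(p,j)-G(p',j)\le G(p,j')-G(p',j')+\omega. \tag{16}$$

**Lemma 8.** *(a) Every solution of the corner system has $u_B(i)\ge u^*_B(i)$.*

*(b) Given $\omega\ge0$, one can compute with $O(mn)$ operations a solution such that $u_B(i)\le u_B^*(i)+\omega$ whenever $i$ is $\omega$-good.*

*Proof.* (a) For $(i,j)\in B$, constraints (14) and (15) give $G(i,j)\le a_B(i)+b_B(j)$. Now use (13).

(b) At level $k_0$, set $\theta_B=0$ and $b_B(j)=G(r(I),j)$. Going down the levels, set
$$\theta_B=\omega+\min_{j\in J}\big(b_{B^+}(j)-G(r(I),j)\big),\qquad b_B(j)=\min\{b_{B^+}(j),\ G(r(I),j)+\theta_B\}.$$
Then, going up, give the variables $a_B(i)$ the least values allowed by (14) and (15). This takes $O(mn)$ operations and produces a solution. It also ensures
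$$b_B(j)\ge G(r(I),j)+\theta_B-\omega. \tag{17}$$

Fix an $\omega$-good line $i$, and consider only cells with $i\in I$. The function $b_B$ is a minimum of functions $G(p',\cdot)+\text{constant}$, with $p'\in\mathcal L(i)$ and $p'\ge r(I)$. Apply (16) to a line $p'$ attaining this minimum at $j$. For $p\in\mathcal L(i)$ with $p\le r(I)$, and for $j\le j'$ in $J$, we get
$$G(p,j)-b_B(j)\le G(p,j')-b_B(j')+\omega. \tag{18}$$

Let $\bar a_B=\max_{j\in J}(G(i,j)-b_B(j))$. We claim that $\bar a_B\le\bar a_{B^+}$. Write $r=r(I)$, and let $j_0$ attain the minimum defining $\theta_B$, so that
$$G(r,j_0)+\theta_B=b_{B^+}(j_0)+\omega.$$
We bound $G(i,j)-b_B(j)$ for each $j\in J$.

**Case 1: $j\ge j_0$.** Inequality (18), applied to $B^+$, $p=r$ and the lines $j_0\le j$, gives $b_{B^+}(j)\le G(r,j)+\theta_B$. Hence $b_B(j)=b_{B^+}(j)$, and $G(i,j)-b_B(j)\le\bar a_{B^+}$.

**Case 2: $j<j_0$.** Either $b_B(j)=b_{B^+}(j)$ as before, or (16) gives
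$$G(i,j)-b_B(j)=G(i,j)-G(r,j)-\theta_B\le G(i,j_0)-G(r,j_0)+\omega-\theta_B=G(i,j_0)-b_{B^+}(j_0)\le\bar a_{B^+}.$$

This proves the claim. At level 0 we have $a_B(i)=\bar a_B$, so the minimality of the $a$-variables implies $a_B(i)\le\bar a_B$ at every level. Finally, (17) gives $\bar a_B+\theta_B\le u_B^*(i)+\omega$. $\square$

The loss in Lemma 8 is a single $\omega$, regardless of the number of levels. We pay it once for each corner of a rectangle.

**Theorem 4.** *There is a linear relaxation of size $O(mn)$ and gap at most 6.*

*Proof.* Take four copies of the corner system, with $(G,r)$ equal to
$$(F,r^+),\qquad(-F,r^+),\qquad(-F,r^-),\qquad(F,r^-),$$
and denote their values $u_B$ by $u^1_B,\dots,u^4_B$. Reverse the order of the vertical lines in copies 2 and 4, and that of the horizontal lines in copies 3 and 4. Lemma 8 applies to each copy, because its proof uses only the nesting of the cells and the condition on $r$. By (1), in each copy (16) says that the rectangles with both horizontal lines in $\mathcal L(i)$ have weight at most $\omega$.

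For all intervals $I,J,J'$ of the same level $k\le k_0$, with $J$ to the left of $J'$, and all $i\in I$, require
$$u^1_{I\times J}(i)+u^2_{I\times J'}(i)\le t/2,\qquad u^3_{I\times J}(i)+u^4_{I\times J'}(i)\le t/2. \tag{19}$$
By (3), this takes $O(mn/2^k)$ inequalities at level $k$. Add the same construction for the transposed matrix, with the same $t$. The whole system has $O(mn)$ inequalities.

If each $u$ is replaced by $u^*$, the left sides of (19) become the largest weights of
$$R(i,r^+(I),j,j')\qquad\text{and}\qquad R(r^-(I),i,j,j'),$$
respectively, over $j\in J$ and $j'\in J'$. For $\omega=\operatorname{opt}(A)$ every line is $\omega$-good, so Lemma 8(b) gives a solution in which both left sides are at most $3\omega$. Thus $t=6\operatorname{opt}(A)$ is feasible.

Conversely, let $t\ge0$ be feasible, and let $R(i,i',j,j')$ be nonempty. Transposing if necessary, assume that the level $k$ of $(i,i')$ is at most that of $(j,j')$. Then $k\le k_0$, and $j,j'$ lie in different intervals of level $k$. By Lemma 8(a) and (19), both parts in (2) have weight at most $t/2$. Hence $t\ge\operatorname{opt}(A)$, and Lemma 1 completes the proof. $\square$

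## 5. Computations in linear time

The solution in Lemma 8 is explicit, so the bound of Theorem 4 can be used without solving a linear program. We count arithmetic operations and comparisons.

**Theorem 5.** *(a) Given any $m\times n$ matrix $A$ and $\omega\ge0$, one can with $O(mn)$ operations either find a rectangle of weight greater than $\omega$ or certify that $\operatorname{opt}(A)\le6\omega$.*

*(b) For $0<\varepsilon\le1/2$, a rectangle of weight at least $\operatorname{opt}(A)/(6+\varepsilon)$ can be found with $O(mn\log(1/\varepsilon))$ operations.*

*Proof.* (a) Compute the solutions of Lemma 8(b) for the eight corner systems, and test (19) with $t=6\omega$ using running maxima. If the test succeeds, then $\operatorname{opt}(A)\le6\omega$.

Suppose that it fails at a line $i$. Then $i$ is not $\omega$-good in the corresponding copies, since otherwise the left side of (19) would be at most $3\omega$. Scanning all pairs of lines in $\mathcal L(i)$ therefore finds a rectangle of weight greater than $\omega$. This takes $O((k_0+2)^2\max\{m,n\})=O(mn)$ operations.

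(b) We first obtain a constant factor. Let $\ell=\lceil\log_2m\rceil$, and cut $A$ into *bands* of $\ell$ consecutive rows, the last one possibly shorter. Add up the rows of each band, and scan the anchored pairs of the resulting matrix. Also scan each single row of $A$. This takes $O(mn)$ operations. Let $v$ be the best weight found. A rectangle whose rows form whole bands has weight at most $2v$, and one inside a band has weight at most $\ell v$. If $v=0$, then $\operatorname{opt}(A)=0$ and we stop.

Apply (a) to each band in turn, with $\omega=2v$. Whenever a rectangle is returned, replace $v$ by its weight and repeat the same band. Each repetition more than doubles $v$, so there are at most $\log_2\ell$ repetitions in all. The total cost is $O(mn+n\ell\log\ell)=O(mn)$. At the end, every band has optimum at most $12v$. Any rectangle consists of one part whose rows form whole bands and at most two parts inside bands. Hence $\operatorname{opt}(A)\le26v$.

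Finally, maintain a number $v'$ with $\operatorname{opt}(A)\le6v'$, starting from $v'=5v$. Apply (a) to $A$ with $\omega=(v+v')/2$. According to the outcome, either replace $v$ by the weight found or set $v'=\omega$. This at least halves $v'-v$. After $O(\log(1/\varepsilon))$ rounds we have $v'\le(1+\varepsilon/6)v$, and so $\operatorname{opt}(A)\le(6+\varepsilon)v$. $\square$

## 6. Conclusions

For every fixed gap, we have determined the size of the smallest linear relaxation of the 2D subarray polytope up to a logarithmic factor, and up to a constant factor outside the range $2\le\alpha<6$. Gap 2 is available at nearly linear size. Any fixed improvement on it costs, up to a constant, as much as an exact formulation, and semidefinite programming can save at most a polylogarithmic factor. In the original variables, every polynomial pool of inequalities chosen in advance has unbounded gap.

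Several questions remain. We do not know the least gap attainable with $O(mn)$ inequalities, which lies between 2 and 6, or whether the logarithms in Theorem 3 can be removed. The constants in our lower bounds are very small, so these bounds say nothing about grids of the size tested in [1]; a computational study of the relaxations with gaps 2 and 6 would be useful there. It would also be interesting to find the corresponding thresholds for arrays of dimension three and higher.
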